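# A Short Proof of the Phase Transition for Gaussian Vector Balancing with Non-Uniform Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kızıldağ showed that a random constraint satisfaction problem (CSP) with $d$ Gaussian constraints of widths $\sqrt n\,2^{-c_1n},\dots,\sqrt n\,2^{-c_dn}$ has a sharp satisfiability threshold at $c_1+\dots+c_d=1$. We give a short, self-contained proof. The probability that two non-parallel sign vectors are both solutions is bounded by a single hyperbolic cosine of their inner product, and the resulting sum over pairs factorizes. No decomposition by overlap, binomial estimate, or Gaussian asymptotics is needed, and the outcome is an explicit bound for every $n$ and $d$. The same inequality gives a brief proof of Kızıldağ's formula for the distance between the solution spaces of independent instances. We also observe that solutions are isolated whenever some $c_i$ is positive.**

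## I. Introduction

In the vector balancing problem, one is given a matrix $M\in\mathbb R^{d\times n}$ and looks for signs $\boldsymbol\sigma\in\Sigma_n\triangleq\{-1,1\}^n$ that make every coordinate of $M\boldsymbol\sigma$ small. When $M$ has i.i.d. standard normal entries, the least value of $\|M\boldsymbol\sigma\|_\infty$ is typically of order $\sqrt n\,2^{-n/d}$. This was shown by Karmarkar, Karp, Lueker, and Odlyzko [1] for $d=1$, by Costello [2] for fixed $d$, and by Turner, Meka, and Rigollet [3] for growing $d=o(n)$. Borgs, Chayes, and Pittel [4] analyzed the related transition for integer inputs. Kızıldağ [5] gave each coordinate its own tolerance and located the threshold of the resulting random CSP. That theorem is our subject.

The usual route to such results is the second moment method, and most of the effort goes into strongly correlated pairs of sign vectors. In [5], pairs are divided into nearly orthogonal ones and the rest. The rest are counted by an entropy bound, and the cutoff between the two classes is removed in a second limit. The proof in [3] combines a truncation with Laplace's method, and [6] follows the same plan for matrix discrepancy. For random subset sums, Becchetti et al. [7] avoid correlated pairs by keeping only a family of sets with small intersections. This discards an exponential share of the candidates, which one cannot afford at a sharp threshold.

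We also use the second moment, but strongly correlated pairs require no separate argument. One elementary inequality, (7) below, covers all overlaps other than $\pm1$ and turns the sum over pairs into a product. This is our contribution. The surrounding tools are classical: the one-dimensional case of Anderson's inequality [8], and the moment generating function of a sum of signs [9], whose use in second moments is familiar from minimax testing [10].

Section II recalls the model, Section III states the results, and Section IV lists two questions. All proofs are in Section V. The proof of the phase transition is contained entirely in Sections V-A and V-B.

**Notation.** We write $[d]=\{1,\dots,d\}$, $d_H$ for Hamming distance, $\mathbb 1\{\cdot\}$ for an indicator, and $h(x)=-x\log_2x-(1-x)\log_2(1-x)$. The letters $Z,W$ stand for independent standard normal variables, $\varphi$ is their density, and $g(t)\triangleq\mathbb P[|Z|\le t]$. An event holds w.h.p. if its probability tends to one as $n\to\infty$. A minimum over the empty set is $+\infty$.

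## II. Model and Motivation

**Definition 1** ([5])**.** *Let $\Xi=(X_1,\dots,X_d)$ consist of independent $\mathcal N(0,I_n)$ vectors. For $\boldsymbol c\in[0,\infty)^d$, the solution space is*

$$\mathcal F(\Xi,\boldsymbol c)=\big\{\boldsymbol\sigma\in\Sigma_n:\ |\langle\boldsymbol\sigma,X_i\rangle|\le\sqrt n\,2^{-c_in}\ \text{ for all } i\in[d]\big\}.$$

*a) Randomized Trials:* In the interpretation of [5], $X_i$ lists the values of covariate $i$ for $n$ participants. A solution divides the participants into treatment and control groups so that each covariate is balanced to its own prescribed precision.

*b) The Source of the Case Analysis:* Suppose two sign vectors have overlap $\rho=\langle\boldsymbol\sigma,\boldsymbol\tau\rangle/n\neq\pm1$. For narrow constraints, the probability that both are solutions exceeds the product of the marginals by a factor of about $(1-\rho^2)^{-d/2}$. One must show that this factor averages to $1+o(1)$. It is unbounded near $\rho=\pm1$, which is why earlier proofs isolate large overlaps and count them.

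## III. Main Results

### A. Existence of Solutions

The limit below is [5, Theorem 1]. Our proof gives it in a quantitative form.

**Theorem 1.** *Let $n,d\ge1$ and $\boldsymbol c\in[0,\infty)^d$, and put $\lambda=n(1-\|\boldsymbol c\|_1)$. Then*

$$1-2^{d+1-\lambda}-\frac{2d^2}{\sqrt n}\ \le\ \mathbb P\big[\mathcal F(\Xi,\boldsymbol c)\ne\varnothing\big]\ \le\ 2^{\lambda}.\tag{1}$$

*In particular, for fixed $d$ and $\boldsymbol c$,*

$$\lim_{n\to\infty}\mathbb P\big[\mathcal F(\Xi,\boldsymbol c)\ne\varnothing\big]=\begin{cases}1,&\|\boldsymbol c\|_1<1,\\ 0,&\|\boldsymbol c\|_1>1.\end{cases}$$

Since (1) is non-asymptotic, $\boldsymbol c$ and $d$ may depend on $n$. For fixed $d$, it confines the transition to the window $\|\boldsymbol c\|_1=1\pm O(1/n)$. It also shows that the threshold stays at $\|\boldsymbol c\|_1=1$ whenever $d=o(n^{1/4})$.

**Proof Idea.** For overlaps $\rho\ne\pm1$ on the cube, $(1-\rho^2)^{-1/2}$ is at most $\sqrt n$, and it departs from $1$ only quadratically. As a result, its $d$th power lies below $\cosh(\theta\langle\boldsymbol\sigma,\boldsymbol\tau\rangle)$ with $\theta=2dn^{-3/4}$. The average of this majorant over all pairs is exactly $(\cosh\theta)^n$, which tends to one because $n\theta^2\to0$.

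### B. Distance Between Independent Instances

Let $\Xi'$ be an independent copy of $\Xi$, and set

$$\Delta\triangleq\min\big\{d_H(\boldsymbol\sigma,\boldsymbol\sigma')/n:\ \boldsymbol\sigma\in\mathcal F(\Xi,\boldsymbol c),\ \boldsymbol\sigma'\in\mathcal F(\Xi',\boldsymbol c')\big\}.$$

**Theorem 2** ([5, Theorem 2])**.** *Fix $d$ and $\boldsymbol c,\boldsymbol c'\in[0,\infty)^d$ with $\max\{\|\boldsymbol c\|_1,\|\boldsymbol c'\|_1\}<1<\|\boldsymbol c\|_1+\|\boldsymbol c'\|_1$. Then $\Delta$ converges in probability to the root $\gamma^*\in(0,\frac12)$ of*

$$h(\gamma^*)=\|\boldsymbol c\|_1+\|\boldsymbol c'\|_1-1.$$

**Proof Idea.** The argument in [5] sorts quadruples of sign vectors into five classes and estimates each class. We multiply two copies of the majorant and average. The joint distribution of the two overlaps never has to be computed.

### C. Isolation of Solutions

The remaining theorem of [5] also has a brief proof, and its first part holds more widely.

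**Theorem 3.** *Fix $d$, $\boldsymbol c\in[0,\infty)^d$, and $\beta\in(0,1)$. Let $N_\beta$ count the pairs in $\mathcal F(\Xi,\boldsymbol c)^2$ whose Hamming distance lies in $[1,\beta n]$.*

(a) *If $\beta<\frac12$ and $\beta+h(\beta)<\|\boldsymbol c\|_1$, then $N_\beta=0$ w.h.p.*

(b) *If $\|\boldsymbol c\|_1<\frac12$, then $\mathbb E[N_\beta]=e^{\Theta(n)}$.*

In [5, Theorem 3], linear separation is proved for $\|\boldsymbol c\|_1>\frac12$, and part (b) is offered as evidence that it fails for $\|\boldsymbol c\|_1<\frac12$. Part (a) shows that it holds for every $\boldsymbol c\ne0$. Thus the strengthening of (b) proposed in [5, Section IV] is false for small $\beta$. The proof of (a) is the union bound over differences that Mallarapu and Sellke [11, Lemma 2.12] used for $d=1$. See also [12, Theorem 3.1] for a planted analogue.

## IV. Future Work

The lower bound in (1) is vacuous once $d\ge n^{1/4}$, whereas the longer analysis of [3] reaches all $d=o(n)$ for equal tolerances. Can a single majorant cover that whole range? It is also natural to ask which non-Gaussian covariates admit a version of Lemma 1 below.

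## V. Proofs

Throughout, write $\mathcal F=\mathcal F(\Xi,\boldsymbol c)$ and

$$t_i=2^{-c_in},\qquad p=\prod_{i\in[d]}g(t_i),\qquad\mu=2^np,\qquad\theta=2dn^{-3/4}.$$

Each $\boldsymbol\sigma$ lies in $\mathcal F$ with probability $p$, so $\mu=\mathbb E|\mathcal F|$.

### A. Auxiliary Results

The density $\varphi$ is even and decreases on $[0,\infty)$. Among intervals of a given length, the centered one therefore has the most mass. Hence, for $a\in\mathbb R$, $t>0$, and $0<s\le1$,

$$\mathbb P\big[|a+sW|\le t\big]\le g(t/s)=\frac1s\int_{-t}^t\varphi(x/s)\,dx\le\frac{g(t)}s.\tag{2}$$

Since $\varphi<\frac12$, we have $g(t)\le t$ for all $t>0$. For $t\le1$, taking $s=t$ in (2) gives $g(t)\ge tg(1)\ge t/2$. Consequently,

$$2^{\lambda-d}\le\mu\le2^\lambda.\tag{3}$$

Next, if $\boldsymbol\sigma,\boldsymbol\tau$ are independent and uniform on $\Sigma_n$, then $\langle\boldsymbol\sigma,\boldsymbol\tau\rangle$ is a sum of $n$ independent uniform signs. So for every real $u$,

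$$4^{-n}\sum_{\boldsymbol\sigma,\boldsymbol\tau\in\Sigma_n}\cosh\big(u\langle\boldsymbol\sigma,\boldsymbol\tau\rangle\big)=(\cosh u)^n\le e^{nu^2/2}.\tag{4}$$

**Lemma 1.** *For all $\boldsymbol\sigma,\boldsymbol\tau\in\Sigma_n$,*

$$\mathbb P[\boldsymbol\sigma,\boldsymbol\tau\in\mathcal F]\le p^2\cosh\big(\theta\langle\boldsymbol\sigma,\boldsymbol\tau\rangle\big)+p\,\mathbb 1\{\boldsymbol\sigma=\pm\boldsymbol\tau\}.\tag{5}$$

*Proof.* If $\boldsymbol\sigma=\pm\boldsymbol\tau$, the left side equals $p$. Otherwise, let $\rho=\langle\boldsymbol\sigma,\boldsymbol\tau\rangle/n$ and $s=\sqrt{1-\rho^2}$. The pair $n^{-1/2}(\langle\boldsymbol\sigma,X_i\rangle,\langle\boldsymbol\tau,X_i\rangle)$ has the law of $(Z,\rho Z+sW)$. Conditioning on $Z$ and applying (2) gives

$$\mathbb P[\boldsymbol\sigma,\boldsymbol\tau\in\mathcal F]=\prod_{i\in[d]}\mathbb P\big[|Z|\le t_i,\ |\rho Z+sW|\le t_i\big]\le p^2s^{-d}.\tag{6}$$

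Now $s^2\ge1-|\rho|\ge1/n$ and $\cosh x\ge1+x^2/2$, so

$$\frac1s=s+\frac{\rho^2}s\le1+\sqrt n\,\rho^2\le\cosh\big(2n^{1/4}\rho\big).\tag{7}$$

Convexity of $y\mapsto y^d$ on $[0,\infty)$ gives $(\cosh x)^d\le\cosh(dx)$. Thus $s^{-d}\le\cosh(2dn^{1/4}\rho)=\cosh(\theta\langle\boldsymbol\sigma,\boldsymbol\tau\rangle)$. □

### B. Proof of Theorem 1

Let $T=|\mathcal F|$. Markov's inequality and (3) give $\mathbb P[T\ge1]\le\mu\le2^\lambda$.

For the lower bound, sum (5) over all pairs and use (4):

$$\frac{\mathbb E[T^2]}{\mu^2}\le e^{2d^2/\sqrt n}+\frac2\mu\le\exp\Big(\frac{2d^2}{\sqrt n}+\frac2\mu\Big).$$

By the Cauchy–Schwarz inequality and $e^{-x}\ge1-x$,

$$\mathbb P[T\ge1]\ge\frac{\mu^2}{\mathbb E[T^2]}\ge1-\frac{2d^2}{\sqrt n}-\frac2\mu.$$

Since $2/\mu\le2^{d+1-\lambda}$ by (3), this proves (1). The limit follows because $\lambda\to+\infty$ when $\|\boldsymbol c\|_1<1$ and $\lambda\to-\infty$ when $\|\boldsymbol c\|_1>1$. □

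### C. Proof of Theorem 2

We use the standard formula for the volume of a Hamming ball (see, e.g., [13]): for fixed $\gamma\in(0,\frac12)$,

$$\sum_{k\le\gamma n}\binom nk=2^{nh(\gamma)+o(n)}.\tag{8}$$

Fix such a $\gamma$, and let $\mathcal F',p',\mu'$ refer to $(\Xi',\boldsymbol c')$. Define

$$\mathcal P=\{(\boldsymbol\sigma,\boldsymbol\sigma')\in\Sigma_n^2:d_H(\boldsymbol\sigma,\boldsymbol\sigma')\le\gamma n\},\qquad U=|\mathcal P\cap(\mathcal F\times\mathcal F')|.$$

Then $\Delta\le\gamma$ exactly when $U\ge1$. By independence, (3), and (8),

$$\nu\triangleq\mathbb E[U]=|\mathcal P|\,pp'=2^{n(h(\gamma)-h(\gamma^*))+o(n)}.$$

For $\gamma<\gamma^*$, it follows that $\mathbb P[\Delta\le\gamma]\le\nu\to0$.

Suppose $\gamma>\gamma^*$. Draw $(\boldsymbol\sigma,\boldsymbol\sigma')$ and $(\boldsymbol\tau,\boldsymbol\tau')$ independently and uniformly from $\mathcal P$. Put $K=\cosh(\theta\langle\boldsymbol\sigma,\boldsymbol\tau\rangle)$ and $J=\mathbb 1\{\boldsymbol\sigma=\pm\boldsymbol\tau\}$, and define $K',J'$ likewise from the primed vectors. Applying Lemma 1 to each instance gives

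$$\frac{\mathbb E[U^2]}{\nu^2}\le\mathbb E\Big[\Big(K+\frac Jp\Big)\Big(K'+\frac{J'}{p'}\Big)\Big].\tag{9}$$

All Hamming balls of a given radius have the same size, so each of $(\boldsymbol\sigma,\boldsymbol\tau)$ and $(\boldsymbol\sigma',\boldsymbol\tau')$ is uniform on $\Sigma_n^2$. Hence $\mathbb E[J]=\mathbb E[J']=2^{1-n}$. Also, Cauchy–Schwarz, $\cosh^2x\le\cosh2x$, and (4) give $\mathbb E[KK']\le\mathbb E[K^2]\le e^{2n\theta^2}$. Finally, $K,K'\le e^{n\theta}$, and $\mathbb E[JJ']\le4/|\mathcal P|$, because $JJ'=1$ leaves at most four choices for the second pair given the first. Expanding (9) therefore yields

$$\frac{\mathbb E[U^2]}{\nu^2}\le e^{8d^2/\sqrt n}+e^{2dn^{1/4}}\Big(\frac2\mu+\frac2{\mu'}\Big)+\frac4\nu.$$

The right side tends to one, since $\mu,\mu',\nu$ all grow exponentially in $n$. Thus $\mathbb P[\Delta\le\gamma]\ge\nu^2/\mathbb E[U^2]\to1$. As $\gamma$ can be taken arbitrarily close to $\gamma^*$ on either side, the theorem follows. □

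### D. Proof of Theorem 3

(a) If $(\boldsymbol\sigma,\boldsymbol\tau)$ is counted by $N_\beta$, then $\boldsymbol v=(\boldsymbol\sigma-\boldsymbol\tau)/2\in\{-1,0,1\}^n$ has between $1$ and $\beta n$ nonzero entries, and $|\langle\boldsymbol v,X_i\rangle|\le\sqrt n\,t_i$ for every $i$. For a fixed nonzero $\boldsymbol v\in\{-1,0,1\}^n$, these inequalities hold with probability

$$\prod_{i\in[d]}g\big(\sqrt n\,t_i/\|\boldsymbol v\|_2\big)\le n^{d/2}\,2^{-n\|\boldsymbol c\|_1}.$$

By (8), there are at most $2^{n(\beta+h(\beta))+o(n)}$ candidates for $\boldsymbol v$. A union bound gives $\mathbb P[N_\beta\ge1]\to0$.

(b) The $i$th event in the product in (6) holds whenever $|Z|,|W|\le t_i/2$, which has probability at least $(t_i/4)^2$. There are at least $2^n$ pairs at distance one. Hence, for large $n$,

$$16^{-d}\,2^{n(1-2\|\boldsymbol c\|_1)}\le\mathbb E[N_\beta]\le4^n.\qquad\square$$
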